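# A short proof of the convergence rates for boundary estimation under log-normal noise with unknown variance

Claude

*Autonomous unpublished manuscript*

## Abstract

In productivity analysis, the largest attainable output must be estimated from outputs recorded with error. For a constant boundary and multiplicative log-normal noise with unknown variance, Kneip, Simar and Van Keilegom (2012) showed that a penalized histogram likelihood estimates the boundary at rate $(\log n)^{-3/2}$ and the noise level at rate $(\log n)^{-2}$. The signal density is assumed to be twice continuously differentiable on its support and positive at the boundary, and the parameters lie within known bounds.

We give a short, self-contained proof of their theorem, including the slower rates without penalization and the preliminary bounds on the Hellinger distance and the penalty. The rates follow by comparing four moments of the fitted and the true density. The preliminary bounds follow from an integration by parts and a coupling. The lower tail condition of the original theorem is not needed, and the number of bins may be of order $n^\beta$ for any $0<\beta\le1/4$.

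**Key words:** deconvolution, stochastic frontier estimation, high order moments, penalized likelihood

## 1 Introduction

The efficiency of a firm is judged by comparing its output with the largest output that the technology allows. When outputs are recorded with error, observations can exceed this boundary, and enveloping the data no longer recovers it. Stochastic frontier models, which go back to Aigner, Lovell and Schmidt (1977), therefore distinguish inefficiency from noise. For a constant boundary $\tau$, one observes independent copies $Y_1,\dots,Y_n$ of

$$Y=\tau\,T\,e^{V}.\tag{1.1}$$

The efficiency $T\in[0,1]$ has a density $h$ with $h(1)>0$, and $V\sim N(0,\sigma^2)$ is independent of $T$. None of $\tau$, $\sigma$ and $h$ is known.

Boundary estimation with a known noise distribution was studied by Goldenshluger and Tsybakov (2004) and Meister (2006), among others. Hall and Simar (2002) let the noise variance tend to zero. Estimation of an unknown noise level in deconvolution is treated by Matias (2002), Butucea and Matias (2005) and Kim and Sen (2026).

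Kneip, Simar and Van Keilegom (2012), henceforth KSV, estimate $\tau$ and $\sigma$ jointly by penalized likelihood. Their work was later published as Kneip et al. (2015); our numbering and comparisons refer to the 2012 version. Other estimators have since been proposed by Leng et al. (2019), using extreme value theory, and by Florens, Simar and Van Keilegom (2020), for symmetric noise.

The main result of KSV is their Theorem 3.2, which gives logarithmic rates for their estimators. We know of no proof other than theirs, which has two stages. First, the Hellinger error and the penalty are bounded by discretizing the parameter space, truncating the data and applying Bernstein's inequality. Second, the fitted and true densities are compared at a growing number of points far in the right tail. This requires expansions of integrals that involve $h$, $\tau$ and $\sigma$ together, and the rates are improved in three successive passes.

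We simplify both stages, using three observations.

1. The moments $EY^s=\tau^se^{\sigma^2s^2/2}ET^s$ separate the three parameters exactly, and the Hellinger distance controls them up to $s\asymp\sqrt{\log n}$. Four values of $s$ give all the rates in one step.
2. The derivative of the log-density of $\log Y$ grows at most linearly, uniformly in the parameters. One integration by parts then bounds the fluctuations of the log-likelihood by $O_P(n^{-1/2})$, with no discretization or truncation.
3. Replacing $h$ by a histogram moves little mass, and only within bins. This bounds the approximation error.

Several ingredients have precedents. From KSV we keep the idea of separating the parameters by powers of $\sqrt{\log n}$, and the discrete Taylor expansion of the fitted histogram. Matias (2002) estimates a Gaussian variance from the growth of a Laplace transform. Meister (2006) and Girard, Guillou and Stupfler (2012) estimate endpoints from high order moments. The linear bound in the second observation, and its use for comparing expected log-densities, appear in Polyanskiy and Wu (2016, Propositions 1 and 2). The integral bound for $F_n-F$ that we combine with it is standard; see Bobkov and Ledoux (2019). Bounding the divergence of two Gaussian convolutions through a coupling is also classical; see Villani (2003, Chapter 9). All that we need from these works is proved below.

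Section 2 recalls the estimator, Section 3 states the results, and Section 4 contains the proofs. We do not treat the local version of the estimator with covariates.

## 2 Estimation procedure

Write $\theta=(h,\tau,\sigma)$, and let $\phi$ be the standard normal density. Under (1.1), $Y$ has density

$$g_\theta(y)=\frac1{\sigma y}\int_0^1h(t)\,\phi\Big(\frac1\sigma\log\frac y{t\tau}\Big)\,dt,\qquad y>0.$$

Fix $0<h_{\min}<h_{\max}<\infty$ and $0<\delta<1$. Let $\mathcal H$ be the set of densities $h$ on $[0,1]$ with $h\le h_{\max}$ everywhere and $h\ge h_{\min}$ on $[1-\delta,1]$. The parameter space is

$$\Theta=\mathcal H\times[\tau_{\min},\tau_{\max}]\times[\sigma_{\min},\sigma_{\max}],$$

where both intervals are fixed compact subsets of $(0,\infty)$. The true parameter is $\theta_0=(h_0,\tau_0,\sigma_0)$, and $g_0=g_{\theta_0}$.

Divide $[0,1]$ into $M$ bins $I_k=((k-1)/M,k/M]$, adding the point $0$ to $I_1$. Let $\mathcal H_n$ consist of the members of $\mathcal H$ that are constant on each bin. If $h\in\mathcal H_n$ equals $\gamma_k$ on $I_k$, put

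$$\operatorname{pen}(h)=\max_{3\le k\le M}|\gamma_k-2\gamma_{k-1}+\gamma_{k-2}|.$$

For a fixed $\lambda\ge0$, the KSV estimator $\hat\theta=(\hat h,\hat\tau,\hat\sigma)$ maximizes

$$\frac1n\sum_{i=1}^n\log g_\theta(Y_i)-\lambda\operatorname{pen}(h).\tag{2.1}$$

We write $\hat g=g_{\hat\theta}$.

**Remark 2.1** We allow $\gamma_k=0$, as KSV do in their display (A.1). A maximizer then exists by compactness. Their Section 2 asks for $\gamma_k>0$, and a maximizer $\hat\theta$ under that constraint is also a maximizer in our sense. Indeed, every $h\in\mathcal H_n$ is the limit as $\epsilon\downarrow0$ of the positive histograms $(1-\epsilon)h+\epsilon\hat h\in\mathcal H_n$, and (2.1) is continuous.

## 3 Asymptotic results

We use the following assumptions.

- **(A1)** $\hat\theta$ maximizes (2.1) over $\mathcal H_n\times[\tau_{\min},\tau_{\max}]\times[\sigma_{\min},\sigma_{\max}]$.
- **(A2)** $\theta_0\in\Theta$, and $h_0$ is twice continuously differentiable on $[0,1]$.
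- **(A3)** $M=M_n\asymp n^\beta$ for some $0<\beta\le1/4$.

**Remark 3.1** KSV require $\beta<1/5$. They also assume, as their (A4), that $P(\log Y<-A\sigma_0\sqrt{\log n})=o(n^{-1})$ for some $A>\sqrt2$. This excludes the densities $h_0(t)=1$ and $h_0(t)=2t$ of their first simulation example, for which $\log Y$ has an exponential lower tail. The results below cover both.

Let $H^2(g_1,g_2)=\frac12\int(\sqrt{g_1}-\sqrt{g_2})^2$ denote the squared Hellinger distance.

**Theorem 3.1** *Under (A1)–(A3), for every fixed $\lambda\ge0$,*

$$H^2(\hat g,g_0)+\lambda\operatorname{pen}(\hat h)=O_P(M^{-2}).$$

The main result is the following.

**Theorem 3.2** *Under (A1)–(A3), $\sigma_0$ and $\tau_0$ are identifiable in $\Theta$, and the following hold.*

*a) For every $\lambda\ge0$, in particular without penalization,*

$$\hat\sigma-\sigma_0=O_P\big((\log n)^{-1}\big),\qquad\hat\tau-\tau_0=O_P\big((\log n)^{-1/2}\big).$$

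*b) For $\lambda>0$,*

$$\hat\sigma-\sigma_0=O_P\big((\log n)^{-2}\big),\qquad\hat\tau-\tau_0=O_P\big((\log n)^{-3/2}\big),$$

$$\hat h(1)-h_0(1)=O_P\big((\log n)^{-1}\big).$$

With $m+2$ moments in place of four, the same argument gives Theorem 3.5 of KSV, which concerns arbitrary smooth estimators.

**Theorem 3.3** *Fix an integer $m\ge0$. Let $\theta_0\in\Theta$, and let $\hat\theta\in\Theta$ be any estimator with $H^2(\hat g,g_0)=O_P(n^{-\kappa})$ for some $\kappa>0$. Suppose that $h_0$ and $\hat h$ are $m$ times continuously differentiable, with $m$-th derivatives bounded by a fixed constant. Then*

$$\hat\sigma-\sigma_0=O_P\big((\log n)^{-(m+2)/2}\big),\qquad\hat\tau-\tau_0=O_P\big((\log n)^{-(m+1)/2}\big),$$

$$\hat h(1)-h_0(1)=O_P\big((\log n)^{-m/2}\big).$$

## 4 Appendix

We first deduce Theorem 3.2 from Theorem 3.1, and then prove Theorem 3.1. The letter $C$ denotes constants that depend only on $\theta_0$ and on the bounds defining $\Theta$.

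### Proof of Theorem 3.2

**The moments.** By independence in (1.1), for $s\ge0$,

$$\mu_\theta(s):=\int_0^\infty y^sg_\theta(y)\,dy=\frac{\tau^se^{\sigma^2s^2/2}}{s+1}\,a_h(s),\qquad a_h(s):=\int_0^1(s+1)t^sh(t)\,dt.$$

The probability density $(s+1)t^s$ gives mass at least $\delta$ to $[1-\delta,1]$. Hence

$$\delta h_{\min}\le a_h(s)\le h_{\max}\qquad(h\in\mathcal H,\ s\ge0).\tag{4.1}$$

Moreover,

$$\log\frac{\mu_\theta(s)}{\mu_{\theta_0}(s)}=\frac{\sigma^2-\sigma_0^2}2\,s^2+s\log\frac\tau{\tau_0}+\log\frac{a_h(s)}{a_{h_0}(s)}.\tag{4.2}$$

If $g_\theta=g_0$, the left side vanishes for all $s\ge0$. The last term is bounded by (4.1), so $\sigma=\sigma_0$ and $\tau=\tau_0$. This proves identifiability.

By (4.1), $|\log\mu_\theta(s)|\le Cs^2$ for all $s\ge1$ and $\theta\in\Theta$. Factor $\hat g-g_0=(\sqrt{\hat g}-\sqrt{g_0})(\sqrt{\hat g}+\sqrt{g_0})$. The Cauchy–Schwarz inequality gives a constant $C_1$ such that, for $s\ge1$,

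$$\Big|\frac{\mu_{\hat\theta}(s)}{\mu_{\theta_0}(s)}-1\Big|\le\sqrt2\,H(\hat g,g_0)\,\frac{\mu_{\hat\theta}(2s)^{1/2}+\mu_{\theta_0}(2s)^{1/2}}{\mu_{\theta_0}(s)}\le H(\hat g,g_0)\,e^{C_1s^2}.\tag{4.3}$$

Theorem 3.1 gives $H(\hat g,g_0)=O_P(n^{-\beta})$. Define $S\asymp\sqrt{\log n}$ by $e^{C_1(4S)^2}=n^{\beta/2}$, and put

$$A=\log(\hat\tau/\tau_0),\qquad B=(\hat\sigma^2-\sigma_0^2)/2.$$

Then (4.2) and (4.3) yield

$$Bs^2+As+\log\frac{a_{\hat h}(s)}{a_{h_0}(s)}=O_P(n^{-\beta/2}),\qquad s=S,2S,3S,4S.\tag{4.4}$$

Since $\tau$ and $\sigma$ range over compact subsets of $(0,\infty)$, we have $|\hat\tau-\tau_0|\le C|A|$ and $|\hat\sigma-\sigma_0|\le C|B|$.

**Assertion a).** By (4.1) and (4.4), both $BS^2+AS$ and $4BS^2+2AS$ are $O_P(1)$. Hence $B=O_P(S^{-2})$ and $A=O_P(S^{-1})$, as claimed.

**Assertion b).** For $f=h_0$ and for $f=\hat h$, we claim that there are $b_f=O_P(1)$ and $Q_f=O_P(1)$ such that

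$$|f(t)-f(1)-b_f(1-t)|\le Q_f(1-t)^2+|b_f|/M,\qquad0\le t\le1.\tag{4.5}$$

For $h_0$ this is Taylor's formula. For $\hat h$, with heights $\hat\gamma_k$, take $b_f=M(\hat\gamma_{M-1}-\hat\gamma_M)$ and $Q_f=M^2\operatorname{pen}(\hat h)$. As $\lambda>0$, Theorem 3.1 gives $Q_f=O_P(1)$. Summing the second differences twice, we get

$$|\hat\gamma_{M-j}-\hat\gamma_M-b_f\,j/M|\le Q_f\,(j/M)^2,\qquad0\le j\le M-1.$$

The case $j=M-1$ shows that $|b_f|\le2(h_{\max}+Q_f)$. Since $0\le(1-t)-j/M\le1/M$ on $I_{M-j}$, the claim follows.

Integrate (4.5) against $(s+1)t^s$. The functions $1-t$ and $(1-t)^2$ have integrals $1/(s+2)$ and $2/\{(s+2)(s+3)\}$, and $1/M=o(S^{-2})$. At the four points in (4.4) we therefore have $a_f(s)=f(1)+b_f/s+O_P(S^{-2})$. Because $f(1)\ge h_{\min}$,

$$\log a_f(s)=\log f(1)+\frac{b_f}{f(1)\,s}+O_P(S^{-2}).$$

Put $D_0=\log\{\hat h(1)/h_0(1)\}$ and $D_1=b_{\hat h}/\hat h(1)-b_{h_0}/h_0(1)$. Taking $s=jS$ in (4.4) and multiplying by $j$ gives

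$$(BS^2)\,j^3+(AS)\,j^2+D_0\,j+D_1/S=O_P(S^{-2}),\qquad j=1,2,3,4.$$

The coefficients of a cubic are fixed linear combinations of its values at $1,2,3,4$. So each coefficient is $O_P(S^{-2})$, and

$$B=O_P(S^{-4}),\qquad A=O_P(S^{-3}),\qquad D_0=O_P(S^{-2}).$$

Since $S^2\asymp\log n$ and $|\hat h(1)-h_0(1)|\le h_{\max}|D_0|$, this is Assertion b). $\square$

### Proof of Theorem 3.1

We pass to the logarithmic scale. This preserves Hellinger distances and changes (2.1) only by a term free of $\theta$. With $\phi_\sigma$ the $N(0,\sigma^2)$ density, $\log Y$ has density

$$p_\theta(x)=E\,\phi_\sigma\big(x-\log(\tau T)\big),\qquad T\sim h.$$

Let $F$ and $F_n$ be the true and the empirical distribution function of $\log Y$. Write $p_0=p_{\theta_0}$ and $K(p,q)=\int p\log(p/q)$.

**Step 1: the stochastic error.** Fix $x$ and $\theta\in\Theta$, and let $\xi=\{x-\log(\tau T)\}/\sigma$. As $\phi(\xi)$ is a decreasing function of $|\xi|$, Chebyshev's association inequality gives $E\{|\xi|\phi(\xi)\}\le E|\xi|\,E\phi(\xi)$. Also, $E|\log T|\le h_{\max}$. Therefore

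$$|(\log p_\theta)'(x)|=\frac{|E\{\xi\phi(\xi)\}|}{\sigma E\phi(\xi)}\le\frac{E|\xi|}\sigma\le C(1+|x|).$$

Since $h_0$ is bounded, $Ee^{|\log Y|/2}<\infty$, and so $F(x)\{1-F(x)\}\le Ce^{-|x|/2}$. We may thus integrate by parts, obtaining

$$\sup_{\theta\in\Theta}\Big|\int\log p_\theta\,d(F_n-F)\Big|\le R_n:=C\int(1+|x|)\,|F_n(x)-F(x)|\,dx.$$

The bound $E|F_n(x)-F(x)|\le[F(x)\{1-F(x)\}/n]^{1/2}$ shows that

$$R_n=O_P(n^{-1/2}).\tag{4.6}$$

**Step 2: a comparison histogram.** Let $\bar f$ denote the histogram of bin averages of a function $f$, and let $L=\sup|h_0'|$. The natural candidate $\bar h_0$ may fall slightly below $h_{\min}$ on the bin containing $t_0=1-\delta$, so we add a small correction $w/M$.

If $h_0(t_0)>h_{\min}$, take $w=0$. If $h_0(t_0)=h_{\min}$, choose a neighbourhood of $t_0$ on which $h_0$ is bounded away from $0$ and from $h_{\max}$. Fix a smooth function $w$ supported there, with $\int w=0$, $w\ge0$ on $[t_0,1]$ and $w(t_0)>L$.

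In both cases $|w|\le Ch_0$. For large $M$, the function $h_1=h_0+w/M$ is a density, is at most $h_{\max}$, and is at least $h_{\min}$ on $[t_0-1/M,1]$. Hence $h_*:=\bar h_1\in\mathcal H_n$. The second differences of $h_*$ are averages of second differences of $h_1$ with step $1/M$, so

$$\operatorname{pen}(h_*)\le M^{-2}\sup|h_1''|\le CM^{-2}.\tag{4.7}$$

Finally, $|\bar w|\le C\bar h_0$ implies that $h_*=\rho\,\bar h_0$ for a function $\rho$ with $|\rho-1|\le C/M$.

**Step 3: the approximation error.** The densities $h_0$ and $\bar h_0$ give the same mass to each bin. Couple $T\sim h_0$ and $T'\sim\bar h_0$ by leaving the common part $\min(h_0,\bar h_0)$ in place and moving the rest within its bin. On the event $T\ne T'$, the subdensities of $T$ and $T'$ add up to $|h_0-\bar h_0|\le L/M$.

If $t,t'>0$ lie in a bin with right endpoint $q$, then $(\log t-\log t')^2\le\log^2(q/t)+\log^2(q/t')$, and $q/t\le1+1/(Mt)$. Consequently,

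$$E(\log T-\log T')^2\le\frac LM\int_0^1\log^2\Big(1+\frac1{Mt}\Big)dt\le\frac L{M^2}\int_0^\infty\log^2\Big(1+\frac1u\Big)du\le\frac C{M^2}.$$

Next, $E\rho(T')=1$, and $-\log r\le(1-r)+(1-r)^2$ for $r\ge1/2$. Hence $-E\log\rho(T')\le CM^{-2}$ for large $M$.

Let $p_*$ be the density $p_\theta$ for $\theta=(h_*,\tau_0,\sigma_0)$. Then

$$p_0(x)=E\,\phi_{\sigma_0}\big(x-\log(\tau_0T)\big),\qquad p_*(x)=E\big\{\rho(T')\,\phi_{\sigma_0}\big(x-\log(\tau_0T')\big)\big\}.$$

Apply Jensen's inequality to the convex function $(u,v)\mapsto u\log(u/v)$ and integrate over $x$. Since $K(\phi_\sigma(\cdot-a),\phi_\sigma(\cdot-b))=(a-b)^2/(2\sigma^2)$, we find

$$K(p_0,p_*)\le\frac{E(\log T-\log T')^2}{2\sigma_0^2}-E\log\rho(T')\le CM^{-2}.\tag{4.8}$$

**Step 4: conclusion.** The criterion (2.1) is at least as large at $\hat\theta$ as at $(h_*,\tau_0,\sigma_0)$. Replacing $F_n$ by $F$ on both sides costs at most $2R_n$. By (4.6)–(4.8),

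$$K(p_0,p_{\hat\theta})+\lambda\operatorname{pen}(\hat h)\le K(p_0,p_*)+\lambda\operatorname{pen}(h_*)+2R_n=O_P(M^{-2}+n^{-1/2}).$$

Assumption (A3) gives $n^{-1/2}=O(M^{-2})$, and $H^2\le K$ completes the proof. $\square$

### Proof of Theorem 3.3

Define $S$ by $e^{C_1(m+2)^2S^2}=n^{\kappa/4}$. By (4.2) and (4.3), the left side of (4.4) is $O_P(n^{-\kappa/4})$ at $s=S,2S,\dots,(m+2)S$. For $m=0$ we conclude as in Assertion a), the claim about $\hat h(1)$ being trivial.

Let $m\ge1$ and $f\in\{h_0,\hat h\}$. The Taylor polynomial of $f$ at $1$ of degree $m-1$ has remainder $O((1-t)^m)$. It is therefore uniformly bounded on $[0,1]$, and so are its coefficients. For $k\ge1$,

$$\int_0^1(s+1)t^s(1-t)^k\,dt=\frac{k!}{(s+2)\cdots(s+k+1)},$$

which for large $s$ is a power series in $1/s$ starting at order $s^{-k}$. Thus, up to $O(s^{-m})$, $a_f(s)$ is a polynomial in $1/s$ of degree less than $m$, with bounded coefficients and constant term $f(1)\ge h_{\min}$. The same then holds for $\log a_f(s)$, with constant term $\log f(1)$. It follows that

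$$BS^2j^2+ASj+\sum_{k=0}^{m-1}D_kS^{-k}j^{-k}=O_P(S^{-m}),\qquad j=1,\dots,m+2,$$

where the $D_k$ do not depend on $j$ and $D_0=\log\{\hat h(1)/h_0(1)\}$. After multiplication by $j^{m-1}$, the left side is a polynomial in $j$ of degree at most $m+1$. Interpolation at the $m+2$ points shows that $BS^2$, $AS$ and $D_0$ are all $O_P(S^{-m})$. $\square$

## References

[1] Aigner, D.J., Lovell, C.A.K. and Schmidt, P. (1977). Formulation and estimation of stochastic frontier production function models. *Journal of Econometrics*, **6**, 21–37.

[2] Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society*, **261**, no. 1259.

[3] Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, **11**, 309–340.

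[4] Florens, J.-P., Simar, L. and Van Keilegom, I. (2020). Estimation of the boundary of a variable observed with symmetric error. *Journal of the American Statistical Association*, **115**, 425–441.

[5] Girard, S., Guillou, A. and Stupfler, G. (2012). Estimating an endpoint with high-order moments. *TEST*, **21**, 697–729.

[6] Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statistics & Probability Letters*, **68**, 39–49.

[7] Hall, P. and Simar, L. (2002). Estimating a changepoint, boundary or frontier in the presence of observation error. *Journal of the American Statistical Association*, **97**, 523–534.

[8] Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

[9] Kneip, A., Simar, L. and Van Keilegom, I. (2012). Boundary estimation in the presence of measurement error with unknown variance. ISBA Discussion Paper 2012/02, Université catholique de Louvain.

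[10] Kneip, A., Simar, L. and Van Keilegom, I. (2015). Frontier estimation in the presence of measurement error with unknown variance. *Journal of Econometrics*, **184**, 379–393.

[11] Leng, X., Peng, L., Wang, X. and Zhou, C. (2019). Endpoint estimation for observations with normal measurement errors. *Extremes*, **22**, 71–96.

[12] Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM: Probability and Statistics*, **6**, 271–292.

[13] Meister, A. (2006). Support estimation via moment estimation in presence of noise. *Statistics*, **40**, 259–275.

[14] Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, **62**, 3992–4002.

[15] Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society, Providence.
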